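# Testing and Aligning Random Graphs with Heavy-Tailed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two weighted random graphs on $n$ vertices are coupled, edge by edge, through a hidden vertex permutation. Oren-Loberman, Paslev and Huleihel predicted that no efficient test detects the coupling once its strength $\rho$ vanishes, for a class of weight laws in which they include the stable laws. We show that this prediction fails for every symmetric stable law of index $\alpha<2$, and we determine by how much. Up to logarithmic factors, polynomial time suffices for strong detection down to $\rho^\alpha=n^{-2/(1+\alpha)}$, and for exact recovery of the permutation down to $\rho^\alpha=n^{-1/(1+\alpha)}$. Both exponents are optimal for functions of low coordinate degree, the second after a vanishing fraction of the weights is resampled. Graph alignment therefore exhibits a polynomially wide low-degree gap between detection and recovery. Our main tool is a recovery lower bound for general weight laws, stated in terms of Rényi divergences of order between one and two.

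## 1 Introduction

Suppose that we are handed two weighted graphs on $n$ unlabeled vertices, and that each weight in the second may carry a faint trace of one weight in the first. How faint can the trace be if an efficient algorithm is to notice it, or to find the vertex correspondence behind it?

Oren-Loberman, Paslev and Huleihel [1] studied the first question for general weight laws. Their efficient test needs a non-vanishing Pearson correlation. They conjecture that this is unavoidable, and support the conjecture by a low-degree bound for a class $\mathcal D_3$ defined through conditional moments. Among the members of $\mathcal D_3$ they list the stable pairs
$$B=\rho A+(1-\rho^\alpha)^{1/\alpha}W,\tag{1}$$
where $A,W$ are i.i.d. $\alpha$-stable and $\rho$ plays the role of the correlation [1, App. A.1]. For $\alpha<2$ the required moments do not exist, so the low-degree bound does not apply. Neither does the statistical lower bound of [1], because the $\chi^2$-divergence is infinite.

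We find the correct exponents for symmetric stable weights. Write $\rho^\alpha=n^{-\gamma}$ and $\gamma_\star=1/(1+\alpha)$.

| Task | Polynomial time | Possible, but hard for low degree |
|---|---|---|
| Detection | $\gamma<2\gamma_\star$ | $2\gamma_\star<\gamma<1$ |
| Recovery | $\gamma<\gamma_\star$ | $\gamma_\star<\gamma<1$ |

Detection is impossible for $\gamma>\max\{1,2\gamma_\star\}$. Its hard phase thus disappears exactly at the Cauchy law, while that of recovery persists for every $\alpha$. For $\gamma_\star<\gamma<2\gamma_\star$, the best low-degree estimator matches, in effect, $n^{2\gamma_\star-\gamma+o(1)}$ vertices. This number jumps from about $n^{\gamma_\star}$ to $n$ at the recovery threshold. The recovery lower bound assumes that an $n^{-o(1)}$ fraction of the weights is resampled. All other statements hold with or without resampling.

The recovery lower bound is the main difficulty. In this regime detection is easy and polynomially many vertices can really be identified. The proof must show that they do not help to identify the rest.

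**Related work.** Statistical detection thresholds for Gaussian and Erdős–Rényi graphs appear in [2, 3, 4], and efficient algorithms at constant correlation in [5, 6]. Ding, Du and Li [7] proved low-degree hardness of detection for Erdős–Rényi graphs. Li [8, 9] derives hardness of recovery from bounds for detection, assuming a low-degree conjecture. Closest to our main theorem is the work of Even and Ganassali [10]. They show that degree-$D$ polynomials cannot align Gaussian graphs when $\rho$ is below an inverse power of $D$, a regime in which the $\chi^2$-divergence is small. In sparse Erdős–Rényi graphs, detection can be easy while recovery is statistically impossible [4]. We know of no earlier model with i.i.d. edge pairs in which strong detection is efficient while recovery is possible but provably hard for low degree.

Several of our tools have precedents. Low-degree estimation bounds and their dual certificates are due to Schramm and Wein [11] and Sohn and Wein [12]. Coordinate degree is studied in [13, 14]. Lemma 3 is a relative of the cumulant bounds for random permutations in [15, 16]. The relevance of densest subgraphs was discovered in [3], and fractional moments are familiar from localization theory [17]. The new ingredient is a certificate that ties the dense part of each term to the true permutation. Our algorithms adapt count and histogram tests for unlabeled databases [18, 19], degree profiles [20], and seed enumeration [21].

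**Notation.** Let $N=\binom n2$, and let $\mathbb S_n$ be the set of permutations of $[n]$. For an edge $e=ij$ put $\pi e=\pi_i\pi_j$. We write $\mathbb E[X;G]=\mathbb E[X\mathbf 1_G]$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $\gamma$.

## 2 Problem Formulation

**Probabilistic model.** Let $\mathcal P$ be the law of a pair $(A,B)$, possibly depending on $n$, and let $\mathcal Q=\mathcal P_A\times\mathcal P_B$. Assume that $L=\mathrm d\mathcal P/\mathrm d\mathcal Q$ exists and put $h=L-1$. Then $h$ integrates to zero in either argument. We observe arrays $\mathsf A,\mathsf B$ indexed by the edges of the complete graph on $[n]$, under one of the hypotheses
$$\mathcal H_0:\ (\mathsf A_e,\mathsf B_e)\overset{\text{i.i.d.}}{\sim}\mathcal Q,\qquad \mathcal H_1:\ (\mathsf A_e,\mathsf B_{\pi e})\overset{\text{i.i.d.}}{\sim}\mathcal P\ \text{ given }\pi\sim\mathsf{Unif}(\mathbb S_n).$$
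The corresponding expectations are $\mathbb E_0$ and $\mathbb E_1$. The likelihood ratio given $\pi$ is $\mathsf L_\pi=\prod_eL(\mathsf A_e,\mathsf B_{\pi e})$.

**Learning problem.** The risk of a test is the sum of its two error probabilities. *Strong detection* means vanishing risk, and *weak detection* means risk bounded away from one. *Exact recovery* means finding $\pi$ with probability $1-o(1)$. Running times count arithmetic operations and evaluations of $L$.

Polynomials are unsuitable for weights without moments, so we use coordinate degree. Let $\mathcal V_D$ be the linear span of the bounded functions that depend on at most $D$ entries of $\mathsf B$, and arbitrarily on $\mathsf A$. By truncation, lower bounds for $\mathcal V_D$ also cover polynomials of degree $D$ whenever all moments exist. We say that *degree $D$ fails to detect* if, uniformly over $f\in\mathcal V_D$,
$$|\mathbb E_1f-\mathbb E_0f|=o\big(\sqrt{\mathrm{Var}_0f}+\sqrt{\mathrm{Var}_1f}\big).$$
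For recovery, let $\Pi_{iu}=\mathbf 1\{\pi_i=u\}$ and define the *degree-$D$ overlap*
$$\mathsf{Ov}_D=n-\sum_{i,u}\inf_{f\in\mathcal V_D}\mathbb E_1(f-\Pi_{iu})^2=n^2\sup_{f\in\mathcal V_D}\frac{(\mathbb E_1[\Pi_{11}f])^2}{\mathbb E_1f^2}.\tag{2}$$
On this scale the constant estimator $1/n$ scores $1$ and the truth scores $n$. A partial matching scores its number of correct pairs minus its number of wrong pairs.

Our bounds for $\mathcal V_D$ are unconditional. For general efficient algorithms they are only evidence, and the low-degree heuristic has known exceptions [22].

## 3 Main Results

We first give bounds for general weight laws and then apply them to stable weights. The proofs are in Section 4.

**Lower bounds.** For $s\in[0,1]$ define
$$I_s=\mathbb E_{\mathcal Q}\min\{h^2,|h|^{1+s}\}.$$
Thus $I_1=\chi^2(\mathcal P\|\mathcal Q)$, and $I_0$ is within constant factors of $\mathsf H^2=\mathbb E_{\mathcal Q}(\sqrt L-1)^2$. For fixed $s>0$, $I_s$ is within constant factors of $\mathbb E_{\mathcal Q}L^{1+s}-1$, so it measures the Rényi divergence of order $1+s$.

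**Theorem 1 (Recovery lower bound).** *There is an absolute constant $c_0$ with the following property. Suppose that $L\ge\eta>0$. Let $s\in[0,1]$ and $1\le D\le n/4$, and put*
$$\theta=(2D)^{c_0}\,\eta^{-2}\,n^{1-s}I_s\log n .$$
*If $\theta\le1/2$, then $\mathsf{Ov}_D\le1+2\theta n^{1-s}$.*

**Remark 1.** Any law satisfies $L\ge\eta$ after each entry of $\mathsf B$ is resampled with probability $\eta$. This is the noise used in the low-degree conjecture [13], and it does not increase $I_s$.

**Remark 2.** At $s=0$ the theorem asks that $n\mathsf H^2$ be small, which is the statistical scale. At $s=1$ it asks that $\chi^2$ be small, which is the Gaussian computational scale of [10]. For stable weights only an intermediate order gives the right answer.

For detection, put $\xi(a)=\|h(a,\cdot)\|_{L^2(\mathcal P_B)}$ and
$$J_s=\mathbb E\min\{\xi(A)^\kappa,\xi(A)^{2s}\},\qquad \kappa=\begin{cases}1,&s<1/2,\\2,&s\ge1/2.\end{cases}$$

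**Theorem 2 (Detection lower bound).** *Let $s=s_n\le1$ be positive and bounded away from zero, and let $D\ge1$. If $n^{2(1-s)}J_s\to0$ and $\min\{D,n\}J_s\to0$, then degree $D$ fails to detect. If also $nJ_s\to0$, then weak detection is impossible.*

**Upper bounds.** Take a set $R\subseteq\{L\ge y\}$ with $\tau=\mathcal P(R)>0$. Let $T$ count the pairs of edges $(e,e')$ with $(\mathsf A_e,\mathsf B_{e'})\in R$. Let $T_{iu}$ count those with $i\in e$ and $u\in e'$. These statistics lie in $\mathcal V_1$, and all of them can be computed with $O(n^4)$ membership tests.

**Theorem 3 (Count statistics).**

1. *If $y=n^2$ and $n^2\tau\to\infty$, the test $\mathbf 1\{T\ge3N\tau/4\}$ achieves strong detection.*
2. *If $y=n^2$, then $\mathsf{Ov}_1\ge n^2\tau/(12(n\tau+16))$.*
3. *If $y=20n$ and $n\tau/\log^3n\to\infty$, then matching $i$ to $u$ whenever $T_{iu}\ge(n-1)\tau/2$ achieves exact recovery. Moreover, $\mathsf{Ov}_{\lceil\log n\rceil}=(1-o(1))n$.*

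The next statement is a standard use of seeds. We include it to show that the hard phases are statistically feasible.

**Theorem 4 (Seed enumeration).** *If $n\mathsf H^2/\log n\to\infty$, then strong detection and exact recovery are possible in time $\exp(O(\log^2n/\mathsf H^2))$.*

**Stable weights.** Let $A,W$ be independent with characteristic function $e^{-|t|^\alpha}$. With probability $1-\eta$ define $B$ by (1), and otherwise put $B=W$. Here $\eta\in[0,1/2]$, and $\eta=0$ gives the pair from [1].

**Theorem 5 (Sharp exponents).** *Fix $\alpha\in(0,2)$ and $\gamma>0$. Let $\rho=n^{-\gamma/\alpha}$ and $\gamma_\star=1/(1+\alpha)$.*

1. *If $\gamma<2\gamma_\star$, strong detection is possible in time $O(n^4)$.*
2. *If $\gamma>2\gamma_\star$, every degree $D=o(n^\gamma/\log n)$ fails to detect. If also $\gamma>1$, weak detection is impossible.*
3. *If $\gamma<\gamma_\star$, exact recovery is possible in time $O(n^4)$, and $\mathsf{Ov}_{\lceil\log n\rceil}=(1-o(1))n$.*
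4. *If $\gamma>\gamma_\star$ and $\eta=n^{-o(1)}$, then*
$$\mathsf{Ov}_D=n^{\max\{2\gamma_\star-\gamma,\,0\}+o(1)}\qquad\text{for }1\le D\le n^{o(1)}.$$
*Moreover, there is a constant $\delta>0$ such that $\mathsf{Ov}_D=o(n^{\gamma_\star})$ for $D\le n^\delta$.*
5. *If $\gamma<1$, strong detection and exact recovery are possible in time $\exp(O(n^\gamma\log^2n))$.*

**Example 1 (Cauchy weights).** For $\alpha=1$, efficient detection reaches the statistical limit $\rho=n^{-1+o(1)}$. Exact recovery is possible down to the same exponent, but low-degree recovery with resampling stops at $\rho=n^{-1/2+o(1)}$.

**Remark 3.** For $\alpha>1$, the degree needed for detection jumps from one to at least $n^{\gamma-o(1)}$ as $\gamma$ crosses $2\gamma_\star$. This matches the exponent in the running time of part 5.

## 4 Proofs

### 4.1 Proof of Theorem 1

We construct a random variable $U=U(\pi,\mathsf A,\mathsf B)$ such that
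$$\mathbb E_1[\Pi_{11}f]=\mathbb E_1[Uf]\qquad\text{for all }f\in\mathcal V_D.\tag{3}$$
By (2) and Cauchy–Schwarz, $\mathsf{Ov}_D\le n^2\,\mathbb E_1U^2$.

We expand the likelihood into products along partial vertex correspondences. A product with a moderate likelihood ratio can be imitated by noise. A product with a large likelihood ratio cannot, so we use it only on the event that its dense part agrees with $\pi$. Throughout, $(2k)^{O(k)}$ hides only absolute constants.

#### 4.1.1 Preliminaries on diagrams

Let $K=\lceil2\log_2n\rceil+1$ and $y_\ell=2^\ell$, so that $y_K>n^2$. Partition the weight pairs into
$$\Omega_0=\{h\le1\},\qquad\Omega_\ell=\{2^{\ell-1}<h\le2^\ell\}\ \ (0<\ell<K),\qquad\Omega_K=\{h>2^{K-1}\}.$$
Let $h_\ell$ be the double centering of $h\mathbf 1_{\Omega_\ell}$ under $\mathcal Q$: subtract its two one-variable averages and add back its mean. Then $\sum_\ell h_\ell=h$, and each $h_\ell$ integrates to zero in either argument.

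Put $\tau_0=\mathbb E_{\mathcal Q}[h^2;\Omega_0]$ and $\tau_\ell=\mathbb E_{\mathcal Q}[h;\Omega_\ell]$ for $\ell\ge1$. We have
$$\sum_\ell\tau_\ell y_\ell^s\le2I_s,\qquad\mathbb E_{\mathcal Q}h_\ell^2\le\tau_\ell y_\ell\ \ (\ell<K),\qquad\mathbb E_{\mathcal Q}\frac{h_\ell^2}{L}\le\frac{16\tau_\ell}\eta\ \ (\ell\le K).\tag{4}$$
The first bound holds because $y_\ell\le2h$ on $\Omega_\ell$ for $\ell\ge1$. The second holds because double centering is an orthogonal projection, and it gives the third for $\ell=0$. For $\ell\ge1$ we have $0\le h\mathbf 1_{\Omega_\ell}\le L$. The other three terms of $h_\ell$ therefore have absolute value at most $1$ and absolute mean $\tau_\ell$. So the square of each of the four terms, divided by $L$, has mean at most $\tau_\ell/\eta$, which proves the third bound.

A *cell* is a pair $(i,u)\in[n]^2$, with row $i$ and column $u$. The *root* is $o=(1,1)$. A set of cells is a *matching* if no two of them share a row or a column. We identify $\pi$ with the matching $\{(i,\pi_i)\}$ and write $\mathsf p(V)=\mathbb P(V\subseteq\pi)$. For matchings $C\subseteq V$,
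$$\mathsf p(V\mid C):=\frac{\mathsf p(V)}{\mathsf p(C)}=\prod_{i=|C|}^{|V|-1}\frac1{n-i}.\tag{5}$$

A *link* $g$ consists of a type $\ell\in\{0,\dots,K\}$ and a set of two cells $V(g)=\{(i,u),(j,v)\}$ with $i\ne j$ and $u\ne v$. Its $\mathsf A$-edge is $ij$ and its $\mathsf B$-edge is $uv$. Put $h_g=h_\ell(\mathsf A_{ij},\mathsf B_{uv})$, $y_g=y_\ell$ and $\tau_g=\tau_\ell$.

A *diagram* $M$ is a set of links with distinct $\mathsf A$-edges and distinct $\mathsf B$-edges. Let $V(M)$ be its set of cells and $h_M=\prod_{g\in M}h_g$. Let $E(M,\pi)$ consist of the edges $e$ such that $e$ is an $\mathsf A$-edge of $M$ or $\pi e$ is a $\mathsf B$-edge of $M$. Define
$$\Phi_M=\frac{h_M}{\prod_{e\in E(M,\pi)}L(\mathsf A_e,\mathsf B_{\pi e})}.$$
Expanding $L=1+\sum_\ell h_\ell$ on the edges outside $E(M,\pi)$ gives
$$\Phi_M\mathsf L_\pi=\sum_{M'\supseteq M}\mathbf 1\{V(M'\setminus M)\subseteq\pi\}\,h_{M'},$$
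where $M'$ ranges over diagrams. The case $M=\emptyset$ is the expansion of $\mathsf L_\pi$ itself.

If $|M'|>D$ and $f$ depends on at most $D$ entries of $\mathsf B$, then $\mathbb E_0[h_{M'}f]=0$, by integrating over a $\mathsf B$-edge of $M'$ that $f$ does not use. Consequently
$$U=\sum_{|M|\le D}c_M(\pi)\,\Phi_M$$
satisfies (3), provided that for every diagram $M'$,
$$\sum_{M\subseteq M'}\mathbb E\big[c_M(\pi);\,V(M'\setminus M)\subseteq\pi\big]=\mathsf p\big(V(M')\cup\{o\}\big).\tag{6}$$

#### 4.1.2 A formula for the coefficients

A *chain* for $M$ is an ordered partition $M=M_0\sqcup\dots\sqcup M_m$, with $m\ge0$, in which only $M_0$ may be empty. It determines sets of cells $C_t\subseteq V_t$ recursively. Put $C_{-1}=\emptyset$ and
$$V_0=V(M_0)\cup\{o\},\qquad V_t=V(M_t)\cup C_{t-1}\quad(t\ge1).$$
The *core* $C_t$ is the set $C$ with $C_{t-1}\subseteq C\subseteq V_t$ that maximizes
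$$W_t(C)=n^{-|C\setminus C_{t-1}|}\prod_{g\in M_t:\ V(g)\subseteq C}y_g .$$
To break ties, give the cells distinct powers of two as ranks, and take the maximizer of largest total rank.

The chain is *admissible* if every $V_t$ is a matching. Its *size* is $q=\sum_t|V_t\setminus C_{t-1}|$. If $|M|=k$, then
$$|V(M)\cup\{o\}|\le q\le2k+1,\qquad\sum_t|V_t\setminus C_t|=q-|C_m|.\tag{7}$$
Define
$$c_M(\pi)=\sum_{\text{admissible chains for }M}(-1)^m\,\mathbf 1\{C_m\subseteq\pi\}\prod_{t=0}^m\mathsf p(V_t\mid C_t).\tag{8}$$
In particular, $c_\emptyset=1/n$.

**Lemma 1.** *The coefficients (8) satisfy (6).*

*Proof.* Take an admissible chain for some $M\subsetneq M'$, and extend it by $M_{m+1}=M'\setminus M$. The original chain contributes
$$(-1)^m\,\mathsf p(V_{m+1})\prod_{t\le m}\mathsf p(V_t\mid C_t)$$
to the left side of (6). This is zero unless the extension is admissible. If it is admissible, then $\mathsf p(V_{m+1})=\mathsf p(C_{m+1})\,\mathsf p(V_{m+1}\mid C_{m+1})$, so the extension contributes the opposite amount to the term $M=M'$.

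Every admissible chain for $M'$ with at least two blocks arises exactly once in this way. Only the one-block chain remains, and it gives the right side of (6). ∎

The Rényi order enters through the next lemma.

**Lemma 2.** *Suppose that a chain for $M$ has size $q$ and final core $C$. Then every link of type $K$ has both cells in $C$, and*
$$n^{-(q-|C|)}\prod_{g\in M:\ V(g)\not\subseteq C}y_g\le n^{-sq}\prod_{g\in M}y_g^s.$$

*Proof.* If a link of type $K$ in $M_t$ were not inside $C_t$, adding its cells would multiply $W_t$ by at least $y_K/n^2>1$. This proves the first claim.

For the second, note that $W_t(C_t)\ge W_t(V_t)$ and $W_t(C_t)\ge W_t(C_{t-1})\ge1$. Hence
$$n^{-|V_t\setminus C_t|}\prod_{g\in M_t:\ V(g)\not\subseteq C_t}y_g=\frac{W_t(V_t)}{W_t(C_t)}\le\min\{1,W_t(V_t)\}\le W_t(V_t)^s.$$
Multiply over $t$, and use (7), $C_t\subseteq C$ and $y_g\ge1$. ∎

#### 4.1.3 Cancellation between clusters

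Group the chains in (8) by final core and size, writing
$$c_M(\pi)=\sum_{C,q}c(M,C,q)\,\mathbf 1\{C\subseteq\pi\}.$$
Join two cells of $V(M)\cup\{o\}$ if they form a link of $M$, share a row, or share a column. Call the resulting components *clusters*.

**Lemma 3.** *If $M$ has $k$ links and $z+1$ clusters, where $1\le k\le n/4$, then*
$$|c(M,C,q)|\le(2k)^{O(k)}\,n^{-(q-|C|)-z}.$$

*Proof.* By (5) and (7), $c(M,C,q)=n^{-(q-|C|)}G(1/n)$, where
$$G(\zeta)=\sum(-1)^m\Theta(\zeta),\qquad\Theta(\zeta)=\prod_{t=0}^m\ \prod_{i=|C_t|}^{|V_t|-1}\frac1{1-i\zeta},$$
and the sum is over admissible chains with the given $C$ and $q$. There are at most $(k+1)^k$ chains. On the complex disc $|\zeta|\le1/(4k)$, each $\Theta$ is analytic and bounded by $2^{2k+1}$. We will show that $G$ vanishes to order at least $z$ at the origin. The Schwarz lemma then gives
$$|G(1/n)|\le(k+1)^k\,2^{2k+1}(4k/n)^z,$$
which suffices because $z\le k$.

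*Step 1: traces and schedules.* Let the clusters be $X_0\ni o,X_1,\dots,X_z$. Say that cluster $j$ is *active* at time $t$ if $M_t$ contains one of its links, or if $j=t=0$. Every cluster is active at least once. The *trace* of a chain on $X_j$ is the sequence of parts of $M_t$ lying in $X_j$, taken over the active times of $j$.

The function $W_t$ is multiplicative over clusters, and the tie-breaking rule is additive. So the successive values of $C_t\cap X_j$ and $V_t\cap X_j$ at the active times of $j$ depend only on its trace. At inactive times both sets equal $C_{t-1}\cap X_j$. Different clusters share no row or column. Therefore admissibility, the final core and the size all depend only on the traces.

Fix the traces. A chain with these traces is the same as a *schedule*: an interleaving of the $z+1$ sequences into nonempty time slots. Items from different sequences may share a slot, and the first item of sequence $0$ must lie in slot $0$. A schedule is restricted to a set of clusters by deleting the other items and then the empty slots. It suffices to show that, for $d<z$, the coefficient of $\zeta^d$ in $\sum_{\text{schedules}}(-1)^m\Theta$ is zero.

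*Step 2: low-order coefficients couple few clusters.* We have
$$\log\Theta(\zeta)=\sum_{d\ge1}\frac{\zeta^d}d\sum_tS_d\big(|C_t|,|V_t\setminus C_t|\big),\qquad S_d(x,x')=\sum_{i=x}^{x+x'-1}i^d .$$
Here $S_d$ is a polynomial of total degree $d+1$ that is divisible by $x'$. Put $x_{tj}=|C_t\cap X_j|$ and $x'_{tj}=|(V_t\setminus C_t)\cap X_j|$, and expand in these variables.

The coefficient of $\zeta^d$ in $\log\Theta$ becomes a linear combination, with coefficients independent of the schedule, of expressions $\sum_tx'_{tj}\,\omega(x_{t\cdot},x'_{t\cdot})$, where $\omega$ is a monomial of degree at most $d$. Each expression involves a set $J$ of at most $d+1$ clusters. Since $x'_{tj}=0$ unless $j$ is active at time $t$, its value is determined by the restriction of the schedule to $J$.

After exponentiating, the coefficient of $\zeta^d$ in $\Theta$ is a fixed linear combination of products of such expressions, whose sets satisfy $\sum(|J|-1)\le d$. If $d<z$, these sets cannot connect all $z+1$ clusters. So for each product there is a partition $\{0,\dots,z\}=J'\sqcup J''$, with $0\in J'$ and $J''\ne\emptyset$, such that the product is determined by the restrictions of the schedule to $J'$ and to $J''$.

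*Step 3: summing the signs.* Fix these two restrictions, with $m'\ge1$ and $m''\ge1$ slots. The schedules extending them correspond to lattice paths from $(0,0)$ to $(m',m'')$ with steps $(1,0)$, $(0,1)$, $(1,1)$, whose first step is not $(0,1)$. The number of steps is $m+1$.

Let $\Delta(a,b)$ be the sum of $(-1)^{\#\text{steps}}$ over all paths to $(a,b)$, with no condition on the first step. For $a,b\ge1$,
$$\Delta(a,b)=-\Delta(a-1,b)-\Delta(a,b-1)-\Delta(a-1,b-1).$$
Together with the values on the axes, this gives $\Delta(a,b)=(-1)^{a+b}$. The sum of $(-1)^m$ over our schedules is therefore $\Delta(m'-1,m'')+\Delta(m'-1,m''-1)=0$. ∎

#### 4.1.4 The second moment of the certificate

Write $U=1/n+\sum_{k=1}^DU_k$, where $U_k$ collects the diagrams with $k$ links. Below we consider only triples $(M,C,q)$ that come from an admissible chain.

Condition on $\pi\supseteq C$. Then
$$\mathbb E_1[\Phi_M^2\mid\pi]=\mathbb E_0\Big[h_M^2\Big/\prod_{e\in E(M,\pi)}L(\mathsf A_e,\mathsf B_{\pi e})\Big].$$
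A link inside $C$ has edges $e$ and $\pi e$ for some $e$, and we keep its factor $L$ in the denominator. At most two further factors come from each other link, and we bound these below by $\eta$. What remains is a product of independent variables, one per link. All links of type $K$ are inside $C$, so (4) gives
$$\mathbb E_1[\Phi_M^2\mid\pi]\le(16\eta^{-2})^k\prod_{g\in M}\tau_g\prod_{g\in M:\ V(g)\not\subseteq C}y_g.$$
Let $v=|V(M)\cup\{o\}|$, so that $v\le q$. Combining this bound with Lemmas 2 and 3 and with $\mathsf p(C)\le(2/n)^{|C|}$, we obtain
$$c(M,C,q)^2\,\mathbb E_1[\Phi_M^2;\,C\subseteq\pi]\le(2k)^{O(k)}\eta^{-2k}\,n^{-(1+s)v-2z}\prod_{g\in M}\tau_gy_g^s.\tag{9}$$

Next we handle cross terms. Given $\pi$, the pairs $Z_e=(\mathsf A_e,\mathsf B_{\pi e})$ are independent, and $\Phi_M$ is a function of those with $e\in E(M,\pi)$. It has mean zero in each of them. Indeed, integrating $Z_e$ under $\mathcal P$ cancels its denominator, and one of its coordinates occurs in exactly one centered factor $h_g$.

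Hence, given $\pi$, terms with different sets $E(M,\pi)$ are orthogonal, and $\mathbb E_1U_k=0$. A given set has at most $2k$ edges, so it arises from at most $(8k^2(K+1))^k$ diagrams with $k$ links. Each diagram has at most $2^{2k+1}(2k+1)$ pairs $(C,q)$. By Cauchy–Schwarz, $\mathbb E_1U_k^2$ is at most $(2k)^{O(k)}(K+1)^k$ times the sum of the right side of (9) over all diagrams with $k$ links.

By (4), the sum over types contributes at most $(2I_s)^k$. It remains to count positions. Suppose that the links alone divide $V(M)\cup\{o\}$ into $z'+1$ components, so that $v\le k+z'+1$. A row or column containing $j$ cells reduces the number of components by at most $j-1$. Hence the cells occupy at most $2v-(z'-z)$ rows and columns in total, and two of these are fixed by the root. So at most $(2k)^{O(k)}n^{2v-2-(z'-z)}$ untyped diagrams have given values of $v,z,z'$. The resulting exponent of $n$ is
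$$2v-2-(z'-z)-(1+s)v-2z=(1-s)v-2-z'-z\le(1-s)k-1-s.$$
For a large enough absolute constant $c_0$, it follows that $\mathbb E_1U_k^2\le n^{-1-s}(\theta/2)^k$. Finally,
$$\mathbb E_1U^2\le n^{-2}+\sum_{k=1}^D2^k\,\mathbb E_1U_k^2\le n^{-2}+2\theta n^{-1-s}.$$
Multiplying by $n^2$ proves Theorem 1. ∎

### 4.2 Proof of Theorem 2

Let $H$ range over sets of at most $D$ edges, and let $N_H$ be the number of distinct images of $H$ under $\mathbb S_n$. Put
$$\Lambda=\sum_H\mathbb E_\pi\prod_{e\in H}h(\mathsf A_e,\mathsf B_{\pi e}).$$
As in Section 4.1.1, $\mathbb E_1f=\mathbb E_0[\Lambda f]$ for $f\in\mathcal V_D$. Let $\|\cdot\|$ be the $L^2$ norm over $\mathsf B$ under $\mathcal H_0$, with $\mathsf A$ held fixed. We will bound the fractional moment $\mathbb E\|\Lambda\|^{2s}$.

*Step 1: reduction to a positive sum.* For centered functions $g_e\in L^2(\mathcal P_B)$,
$$\Big\|\mathbb E_\pi\prod_{e\in H}g_e(\mathsf B_{\pi e})\Big\|\le N_H^{-1/2}\prod_{e\in H}\|g_e\|.\tag{10}$$
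This holds because the $N_H$ values of $\pi H$ are equally likely and give orthogonal contributions.

Let $\mathsf A'$ be an independent copy of $\mathsf A$. Put $\xi_e=\xi(\mathsf A_e)+\xi(\mathsf A'_e)$ and $w_H=N_H^{-1/2}\prod_{e\in H}\xi_e$. We claim that
$$\mathbb E\|\Lambda\|^{2s}\le\mathbb E\Big(\sum_Hw_H^\kappa\Big)^{2s/\kappa}.\tag{11}$$
For $\kappa=1$ this follows from (10) and the triangle inequality.

For $\kappa=2$ the function $\|\cdot\|^{2s}$ is convex. By Jensen's inequality we may replace each $h(\mathsf A_e,\cdot)$ by $g_e=h(\mathsf A_e,\cdot)-h(\mathsf A'_e,\cdot)$. The $g_e$ are independent and symmetric, so we may multiply them by independent random signs. Averaging the squared norm over the signs removes all cross terms between different $H$. Concavity of $x\mapsto x^s$ and (10) now give (11).

*Step 2: separating large and small factors.* Let $\phi(x)=\min\{x^\kappa,x^{2s}\}$ and
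$$Y=\sum_H2^{|H|}N_H^{-s}\prod_{e\in H}\phi(\xi_e).$$
Put $H^+=\{e\in H:\xi_e>1\}$ and $w_*=\max_Hw_{H^+}$. Since $2s\le\kappa$, we have $w_*^{2s}\le Y$.

Every image of $H^+$ lies in an image of $H$, so $N_{H^+}\le2^{|H|}N_H$. Thus $N_H^{-1/2}\prod_{e\in H^+}\xi_e\le2^{|H|/2}w_*$. Using this bound for $\kappa-2s$ of the $\kappa$ powers gives
$$w_H^\kappa\le w_*^{\kappa-2s}\,2^{|H|}N_H^{-s}\prod_{e\in H}\phi(\xi_e).$$
Hence $\sum_Hw_H^\kappa\le Y^{\kappa/(2s)}$, and (11) yields $\mathbb E\|\Lambda\|^{2s}\le\mathbb EY$.

*Step 3: counting graphs.* We have $\mathbb E\phi(\xi_e)\le8J_s$, and $N_H\le n^v$ if $H$ spans $v$ vertices. So $\mathbb EY$ is at most the sum of $n^{(1-s)v}(16J_s)^{|H|}$ over isomorphism classes. This weight is multiplicative over components. Therefore $\mathbb EY\le\sum_{j\ge0}\Sigma^j$, where $\Sigma$ is the sum over nonempty connected classes.

A connected class on $v$ vertices is obtained by adding edges to one of at most $4^v$ unlabeled trees. Thus
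$$\Sigma\le\sum_{v=2}^{\min\{D+1,n\}}4^vn^{(1-s)v}(16J_s)^{v-1}(1+16J_s)^{v^2/2}.$$
For large $n$ the last factor is at most $e^v$, so $\Sigma=O(n^{2(1-s)}J_s)=o(1)$.

*Step 4: conclusion.* Since $\|\Lambda\|^2=1+\|\Lambda-1\|^2$, we have shown that $\|\Lambda-1\|\to0$ in probability. Choose $\epsilon\to0$ such that the event $\mathcal G=\{\|\Lambda-1\|\le\epsilon\}$ has probability at least $1-\epsilon^2$. This event depends only on $\mathsf A$, so its probability is the same under both hypotheses.

Let $f\in\mathcal V_D$ with $\mathbb E_0f=0$. Then $f\mathbf 1_{\mathcal G}\in\mathcal V_D$. Cauchy–Schwarz on $\mathcal G$ and on its complement gives
$$|\mathbb E_1f|\le2\epsilon\sqrt{\mathrm{Var}_0f}+\epsilon\big(\sqrt{\mathrm{Var}_1f}+|\mathbb E_1f|\big),$$
which is the first claim. If $nJ_s\to0$ we may take $D=N$, and $\mathcal V_N$ contains every test. ∎

### 4.3 Proof of Theorem 3

**Lemma 4.** *Let $E,E'$ be sets of at most $y$ edges each. Let $X$ count the pairs $(e,e')\in E\times E'$ with $(\mathsf A_e,\mathsf B_{e'})\in R$. Work under $\mathcal H_0$, or under $\mathcal H_1$ given $\pi$, and let $\mu=\mathbb EX$. Then $\mathbb EX^k\le\mu(\mu+4k^2)^{k-1}$.*

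*Proof.* The pairs $Z_e=(\mathsf A_e,\mathsf B_{\pi e})$ are independent, where we take $\pi$ to be the identity under $\mathcal H_0$. A product of $l$ of the indicators in $X$ is determined by at most $2l$ of these pairs. Condition on them.

At most $4l^2$ indicators now have both arguments fixed. At most $4ly$ have exactly one argument fixed. Each of the latter has conditional mean at most $1/y$, by Markov's inequality, because $L$ has mean one in either argument. The remaining indicators keep their means. Hence $\mathbb EX^{l+1}\le(\mu+4l^2+4l)\,\mathbb EX^l$, and the lemma follows by induction. ∎

A pair $(e,\pi e)$ is counted with probability $\tau$. Any other pair is counted with probability $\mathcal Q(R)\le\tau/y$. Among the pairs examined by $T_{iu}$, exactly $n-1$ are of the first kind if $\pi_i=u$, and exactly one is otherwise.

*Part 1.* We have $\mathbb E_0T\le N\tau/2$ and $N\tau\le\mathbb E_1[T\mid\pi]\le3N\tau/2$. By Lemma 4, each variance is at most $16$ times the corresponding mean. Chebyshev's inequality bounds the risk by $O(1/(N\tau))$.

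*Part 2.* The conditional mean of $T_{11}$ lies in $[(n-1)\tau,n\tau]$ if $\pi_1=1$, and is at most $2\tau$ otherwise. Hence $\mathbb E_1[\Pi_{11}T_{11}]\ge\tau/2$, and Lemma 4 gives $\mathbb E_1T_{11}^2\le3\tau(n\tau+16)$. Substitute these bounds into (2).

*Part 3.* Let $\nu=(n-1)\tau$ and $k=\lceil\log n\rceil$, and condition on $\pi$. If $\pi_i\ne u$, the mean of $T_{iu}$ is at most $\tau+\nu/20$. Lemma 4 then gives $\mathbb ET_{iu}^{2k}\le(\nu/10)^{2k}$ for large $n$. So $T_{iu}\ge\nu/2$ has probability at most $5^{-2k}\le n^{-3}$. If $\pi_i=u$, then $T_{iu}$ dominates a binomial variable of mean $\nu$, so $T_{iu}<\nu/2$ has probability at most $e^{-\nu/8}$. A union bound gives exact recovery.

Let $\mu_1\ge\nu$ be the conditional mean when $\pi_i=u$, and put $f=(T_{iu}/\mu_1)^k\in\mathcal V_k$. If $\pi_i\ne u$, then $\mathbb Ef^2\le10^{-2k}\le n^{-4}$. If $\pi_i=u$, then $\mathbb Ef\ge1$ and $\mathbb Ef^2\le(1+16k^2/\nu)^{2k}=1+o(1)$. The total squared error is therefore $o(n)$. ∎

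### 4.4 Proof of Theorem 4

By Chernoff's bound, thresholding the likelihood ratio of $k$ pairs at one distinguishes $\mathcal P^{\otimes k}$ from $\mathcal Q^{\otimes k}$ with each error at most $(\mathbb E_{\mathcal Q}\sqrt L)^k\le e^{-k\mathsf H^2/2}$.

Let $k=\lceil6\log n/\mathsf H^2\rceil$. Extend each injection $\psi:[k]\to[n]$ by matching $i>k$ to $u\notin\psi([k])$ whenever $\prod_{j\le k}L(\mathsf A_{ij},\mathsf B_{u\psi_j})\ge1$. Keep the result if it is a permutation. This takes time $n^{k+O(1)}$. When $\psi$ is the restriction of $\pi$, each comparison errs with probability at most $n^{-3}$. So the list contains $\pi$ with probability $1-o(1)$.

For detection, declare $\mathcal H_1$ if some listed $\pi'$ has $\mathsf L_{\pi'}\ge1$. The risk is at most $o(1)+(n!+1)e^{-N\mathsf H^2/2}=o(1)$.

For recovery, output the listed permutation of largest likelihood. Suppose that $\pi'$ differs from $\pi$ at $d$ vertices. Then $\pi^{-1}\pi'$ moves at least $d(n-2)/2$ edges. Choose at least a third of these edges, no two consecutive in an orbit. On the chosen edges, the pairs $(\mathsf A_e,\mathsf B_{\pi e})$ are i.i.d. with law $\mathcal P$ if the permutation is $\pi$, and with law $\mathcal Q$ if it is $\pi'$. The Hellinger affinity can only increase on passing to marginals, so
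$$\mathbb P(\mathsf L_{\pi'}\ge\mathsf L_\pi\mid\pi)\le\mathbb E_0\sqrt{\mathsf L_\pi\mathsf L_{\pi'}}\le e^{-d(n-2)\mathsf H^2/12}.$$
There are at most $n^d$ such $\pi'$, and the sum over $d\ge2$ is $o(1)$. ∎

### 4.5 Proof of Theorem 5

Put $r=\rho^\alpha$ and $\beta=\alpha/(1+\alpha)=1-\gamma_\star$. The following estimates are proved in Appendix A.

**Lemma 5.** *Let $r\le1/2$.*

*(a) There is a constant $c_\alpha$ such that, for all $y\ge1$, the set*
$$R_y=\{(a,b):\ |\rho a|\ge c_\alpha y^{1/(1+\alpha)},\ |b-\rho a|\le1\}$$
*lies in $\{L\ge y\}$ and satisfies $\mathcal P(R_y)\asymp ry^{-\beta}$.*

*(b) For $0<s<\beta$ we have $I_s\lesssim r/(\beta-s)$. If in addition $\alpha\le1$ or $s\ge1/2$, then $J_s\lesssim r/(\beta-s)+r\log(1/r)$.*

By (a), $n^2\mathcal P(R_{n^2})\asymp n^{2\gamma_\star-\gamma}$ and $n\mathcal P(R_{20n})\asymp n^{\gamma_\star-\gamma}$. Parts 1 and 3 now follow from Theorem 3. Also $\mathsf H^2\ge\mathcal P(L\ge4)/4\gtrsim r$, so Theorem 4 gives part 5.

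For the lower bounds, take $s=\beta-1/\log n$. Then $n^{1-s}=e\,n^{\gamma_\star}$. If $\alpha>1$, then $s\ge1/2$ for large $n$. So in every case (b) gives $I_s,J_s\lesssim n^{-\gamma}\log n$, and Theorem 2 yields part 2.

In part 4 we have $L\ge\eta$, and the parameter of Theorem 1 satisfies
$$\theta\lesssim(2D)^{c_0}\eta^{-2}n^{\gamma_\star-\gamma}\log^2n.$$
Both upper bounds on $\mathsf{Ov}_D$ follow, with any $\delta<\min\{1,(\gamma-\gamma_\star)/c_0\}$. For the matching lower bound, note that $n\mathcal P(R_{n^2})\to0$. Theorem 3(2) then gives $\mathsf{Ov}_D\gtrsim n^{2\gamma_\star-\gamma}$, and $\mathsf{Ov}_D\ge1$ always holds. ∎

## 5 Conclusion and Outlook

For symmetric stable weights, the barrier at constant $\rho$ proposed in [1] moves to $\rho=n^{-2/(\alpha(1+\alpha))+o(1)}$, and low-degree tests can go no further. Low-degree recovery stops at the square root of this value. Both exponents come from Rényi divergences of order close to $1+\alpha/(1+\alpha)$. The following questions are left open.

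1. Does Theorem 5(4) hold with $\eta=0$? Our certificate divides by $L$, so it needs some resampling.
2. Does the recovery lower bound extend to degree $n^{\gamma-o(1)}$, as the detection bound does?
3. What are the exact logarithmic factors at the two thresholds?

## A Estimates for Stable Distributions

We prove Lemma 5. For $\alpha\in(0,2)$, the symmetric stable density $f_\alpha$ is smooth and satisfies the classical bounds [23, 24]
$$f_\alpha(x)\asymp(1+|x|)^{-1-\alpha},\qquad|f_\alpha'(x)|\lesssim(1+|x|)^{-2-\alpha}.\tag{12}$$
Put $\sigma=(1-r)^{1/\alpha}$. Then $L=\eta+(1-\eta)L^\circ$, where
$$L^\circ(a,b)=\frac{f_\alpha((b-\rho a)/\sigma)}{\sigma f_\alpha(b)}\asymp\Big(\frac{1+|b|}{1+|b-\rho a|}\Big)^{1+\alpha}.\tag{13}$$
The variable $X=|\rho A|$ has density $\lesssim rx^{-1-\alpha}$ on $(0,\infty)$, and $\mathbb P(X\ge x)\asymp rx^{-\alpha}$ for $x\ge1$.

*Part (a).* If $|b-\rho a|\le1$, then (13) gives $L(a,b)\gtrsim|\rho a|^{1+\alpha}$. So $R_y\subseteq\{L\ge y\}$ for a large enough $c_\alpha\ge1$. Given $A$, the event $|B-\rho A|\le1$ has probability at least $\frac12\mathbb P(|W|\le1)$. The tail estimate for $X$ now gives $\mathcal P(R_y)\asymp ry^{-\beta}$.

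*Part (b).* Let $x=|\rho a|$. By (12), $|(\log f_\alpha)'(u)|\lesssim1/(1+|u|)$. Shifting the argument by $\rho a$ therefore changes $\log f_\alpha$ by $O(x)$. Dilating it by $1/\sigma$ changes $\log f_\alpha$ by $O(\log(1/\sigma))=O(r)$. Hence
$$\sup_b|h(a,b)|\lesssim x+r\qquad(x\le1).$$
For $x>1$, combine (13) with $1+|b|\le(1+x)(1+|b-\rho a|)$ to get $\sup_b|h(a,b)|\lesssim x^{1+\alpha}$. Since $\int|h(a,b)|\,\mathcal P_B(\mathrm db)\le2$, this gives
$$\int|h(a,b)|^{1+s}\,\mathcal P_B(\mathrm db)\lesssim x^{(1+\alpha)s},\qquad\xi(a)^{2s}\lesssim x^{(1+\alpha)s}\qquad(x>1).$$
The event $X>1$ thus contributes to $I_s$ and to $J_s$ at most a constant times
$$r\int_1^\infty x^{(1+\alpha)s-1-\alpha}\,\mathrm dx=\frac r{(1+\alpha)(\beta-s)}.$$
The event $X\le1$ contributes $\lesssim\mathbb E[(X+r)^2;X\le1]\lesssim r$ to $I_s$, and also to $J_s$ when $\kappa=2$. When $\kappa=1$, the hypothesis gives $\alpha\le1$, and the contribution to $J_s$ is at most a constant times
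$$\mathbb E[X+r;X\le1]\lesssim r+r\int_r^1x^{-\alpha}\,\mathrm dx\lesssim r\log(1/r).$$
This proves the lemma. ∎
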